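# Norm Complexity of Near-Optimal Policies in RKHS

Claude

*Autonomous unpublished manuscript*

## Abstract

Zou et al. (2025) measure the complexity of a policy by its norm in a reproducing kernel Hilbert space (RKHS). Their sampling rule for proximal policy optimization depends on this norm, which they leave unbounded. We determine how large it must be for an $\varepsilon$-optimal policy on a $d$-dimensional state space.

(i) Every bounded kernel needs norm $\Omega(\varepsilon^{-(d-1)/4})$, already for rewards that are quadratic in the state. The requirement grows as the entropy of the kernel falls.

(ii) For finitely many actions and Sobolev smoothness $m>d/2$, the worst-case norm is of exact order $\varepsilon^{-\max\{1,(2m-1)/4\}}$. There is a phase transition at $m=5/2$, and there are no logarithmic factors.

(iii) The transition is also statistical. Empirical policy search over a Sobolev ball, with any radius below the interpolation scale, can attain the minimax rate if and only if $m\le5/2$. Beyond that point, its best rate deteriorates as the problem and the kernel become smoother.

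## 1 Introduction

Kernel methods give one language for tabular, Sobolev, Gaussian and neural tangent kernel (NTK) models in reinforcement learning. Zou et al. (2025) use it to analyze natural policy gradient (NPG) with a kernel temporal-difference critic. Their main policy result prescribes a batch size $n^{(k)}$ for iteration $k$. In the Sobolev case, for a fixed discount, it is

$$n^{(k)}\asymp\big(k\,\|\pi^k\|_{\mathcal H}^2\big)^{\varrho},\qquad \varrho=\frac{2m+d}{2m-d}.\tag{1}$$

Here $\|\pi^k\|_{\mathcal H}$ is the RKHS norm of the action probabilities. They propose this norm as a measure of policy complexity and observe that it may diverge, but they give no rate.

Two questions follow. The first is how small the norm of a near-optimal policy can be, with the best actor and the best kernel. This is not settled by the smoothness of the action-value function. The optimal policy is discontinuous, and its switching surface can have infinite area even when the action values are infinitely differentiable. The second question is whether this norm charges the right statistical price for learning a policy.

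We answer both questions, without any margin condition or any regularity assumption on the switching surface. Our contributions are:

- **A lower bound for every kernel.** An RKHS with entropy exponent $\beta$ needs policy norm $\varepsilon^{-(d-\beta)/(4\beta)}$, up to logarithms. This exponent is attained for each $\beta\in(0,1)$ (Theorem 5). The kernels with the best critic rates therefore have the most expensive policies.

- **The exact rate in Sobolev spaces.** We prove matching bounds for every dimension, every real $m>d/2$ and every finite action set (Theorem 6). The upper bound smooths the greedy policy with a state-dependent bandwidth. For $m\ge5/2$, exact NPG can need the square of the optimal norm, whatever its step sizes (Proposition 8).

- **The statistical price of the norm.** Policy search in a Sobolev ball converges at rate $n^{-\bar m/(2\bar m+d)}$, where $\bar m=\min\{m,\,4m/(2m-1)\}$ (Theorem 9). The effective smoothness $\bar m$ peaks at $5/2$ and then decreases to $2$.

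## 2 Related Studies

The smoothness of policy iterates appears in the analysis of neural policy mirror descent by Xu et al. (2023), and in the rule (1). Both works concern the iterates of one algorithm. Dong et al. (2020) show that optimal policies can be much harder than the dynamics to represent by neural networks. Hu and Simchi-Levi (2026) obtain minimax regret for Sobolev kernel models, with no constraint on the norm of the policy. To our knowledge, the least RKHS norm of a near-optimal policy has not been determined.

With two actions, the loss of a stochastic policy is an excess hinge risk. The closest approximation results therefore come from support vector machines. Steinwart and Scovel (2007) give upper bounds by smoothing the Bayes rule under a geometric noise condition. Loustau (2008) treats Sobolev kernels when the Bayes rule itself has Besov regularity. Smale and Zhou (2003) show that a fixed smooth kernel approximates rough functions very slowly. We assume smoothness only of the model and obtain bounds in both directions.

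Empirical policy search is studied by Kitagawa and Tetenov (2018) and, with kernels and the hinge loss, by Zhao et al. (2012). The minimax benchmark is that of nonparametric classification (Yang, 1999).

Several proof ideas are borrowed. Theorem 5 compares Kolmogorov widths, in the manner of Barron (1993) and E and Wojtowytsch (2021). Adaptive dyadic refinement goes back to Birman and Solomjak (1967). Lemma 12 is a Sobolev variant of the regularity theorem for roots of smooth functions of Ghisi and Gobbino (2013). The exponent $m-1/2$ in Proposition 8 is familiar from composition operators (Bourdaud and Sickel, 2011). The lower bound in Theorem 9 compares local and global suprema of an empirical process, as in Chatterjee (2014).

## 3 Preliminaries

***Markov Decision Process.*** The state space is $\mathcal S=[0,1]^d$ and the discount is $\gamma\in[0,1)$. The action space $\mathcal A$ is either $\{0,\dots,A-1\}$ with $A\ge2$ and counting measure, or $[0,1]^{d_a}$ with Lebesgue measure. A policy $\pi(a|s)$ and a transition kernel $P(s'|s,a)$ are densities. We write $r$, $V^\pi$, $Q^\pi$ and $\pi^*$ for the reward, the value functions and an optimal policy.

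We use the criterion of Zou et al. (2025):
$$\operatorname{gap}(\pi)=\mathbb E_{s\sim\nu^*}[V^*(s)-V^\pi(s)],$$
where $\nu^*$ is a stationary state distribution of $\pi^*$. A policy is *$\varepsilon$-optimal* if its gap is at most $\varepsilon$.

***RKHS.*** Let $\mathcal H$ be an RKHS of measurable functions on $\mathcal S\times\mathcal A$ whose kernel satisfies $\bar K=\sup_\omega K(\omega,\omega)<\infty$. The following is their Assumption 2.

**Assumption 1.** $\|r\|_{\mathcal H}\le R$ and $\sup_{s'}\|P(s'|\cdot,\cdot)\|_{\mathcal H}\le R$.

Integrating over $s'$ shows that this forces $\|1\|_{\mathcal H}\le R$, which we assume whenever we use it.

In the *Sobolev case*, $\mathcal A$ is finite and $\|f\|_{\mathcal H}^2=\sum_a\|f(\cdot,a)\|_{H^m(\mathcal S)}^2$ for a real $m>d/2$. Here $H^m(\mathcal S)$ consists of the restrictions of functions in $H^m(\mathbb R^d)$, with any Hilbert norm equivalent to the quotient norm.

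**Definition 2 (Norm complexity).** For an MDP $M$, let
$$B_M(\varepsilon)=\inf\{\|\pi\|_{\mathcal H}:\ \pi\text{ is an }\varepsilon\text{-optimal policy of }M\}.$$

***Covering Number.*** Let $\operatorname{Ent}(\delta)$ be the logarithm of the $L_\infty$ covering number of the unit ball of $\mathcal H$. The critic rates of Zou et al. (2025) rest on the next condition.

**Assumption 3.** For some $\beta\in[0,1)$ and $\kappa\ge0$, we have $\operatorname{Ent}(\delta)\le C\delta^{-2\beta}|\log\delta|^{2\kappa}$ for $\delta\le1/2$.

The Sobolev case has $\beta=d/(2m)$ and $\kappa=0$ (Birman and Solomjak, 1967).

***Reduction to one step.*** For a function $Q$ on $\mathcal S\times\mathcal A$, define
$$L_Q(\pi)=\int_{\mathcal S}\Big(\max_aQ(s,a)-\int_{\mathcal A}Q(s,a)\pi(a|s)\,da\Big)ds .$$

**Lemma 4.** Under Assumption 1, every policy satisfies
$$\|Q^\pi\|_{\mathcal H}\le R+\frac{\gamma R^2\sqrt{\bar K}}{1-\gamma},\qquad \operatorname{gap}(\pi)\le\frac{R\sqrt{\bar K}}{1-\gamma}L_{Q^*}(\pi).$$
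In any MDP with $P\equiv1$, we have $\operatorname{gap}(\pi)=L_r(\pi)/(1-\gamma)$.

The first bound is standard in kernel reinforcement learning (Yeh et al., 2023).

All our hard instances have one form. Let $\iota(a)=\mathbf 1\{a=1\}$ for finite $\mathcal A$, and let $\iota(a)=a_1$ otherwise. Let $M[g]$ be the MDP with $P\equiv1$ and $r(s,a)=\iota(a)g(s)$. Its state distribution is uniform under every policy, so there is no state distribution shift. With $p(s)=\int\iota(a)\pi(a|s)\,da\in[0,1]$,

$$(1-\gamma)\operatorname{gap}(\pi)=\ell_g(p):=\int_{\mathcal S}|g|\,\big|p-\mathbf 1\{g>0\}\big|\,ds.\tag{2}$$

Constants $c,C>0$ may change from line to line. They may depend on $d,\mathcal A,\mathcal H,R,\gamma$, but not on $\varepsilon$, $n$, $k$ or the MDP.

## 4 Policy Representation

We first prove a lower bound that no kernel avoids. We then determine the exact rate in the Sobolev case.

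### 4.1 A Lower Bound for Every Kernel

For $z\in[\frac13,\frac23]^d$, let $g_z(s)=\frac1{16}-|s-z|^2$.

**Theorem 5.** There are $c,\varepsilon_0>0$, depending only on $d$, with the following property. Let $\varepsilon\le\varepsilon_0$, and suppose that every $M[g_z]$ has an $\varepsilon$-optimal policy with $\|\pi\|_{\mathcal H}\le B$. Then

$$B\ge c\,\bar K^{-1/2}\varepsilon^{-(d-1)/4}\qquad\text{and}\qquad \operatorname{Ent}\Big(\frac{\varepsilon^{1/4}}{2B}\Big)\ge c\,\varepsilon^{-d/2}.\tag{3}$$

In particular, under Assumption 3 with $\beta>0$ and for small $\varepsilon$,

$$B\gtrsim\varepsilon^{-\frac{d-\beta}{4\beta}}\,|\log\varepsilon|^{-\kappa/\beta}.\tag{4}$$

For two actions and each $\beta\in(0,1)$, the Sobolev space with $m=d/(2\beta)$ attains (4) on this family.

The theorem does not require Assumption 1. The family satisfies that assumption, for some $R$, as soon as $\mathcal H$ contains the constants and the products of $\iota$ with quadratic polynomials.

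The optimal policies here are indicators of balls, a class with entropy $\mathcal O(\log(1/\varepsilon))$. By (3), a Hilbert ball that approximates all of them has polynomial entropy.

### 4.2 The Exact Rate in Sobolev Spaces

Put
$$\alpha_0=\frac{2m-1}{4},\qquad \alpha=\max\{1,\alpha_0\}.$$

**Theorem 6.** In the Sobolev case, for all small $\varepsilon$,
$$c\,\varepsilon^{-\alpha}\le\sup_MB_M(\varepsilon)\le C\,\varepsilon^{-\alpha},$$
where the supremum is over all MDPs satisfying Assumption 1.

The two exponents come from different instances.

- If the advantage oscillates at wavelength $h$ with amplitude $h^m\asymp\varepsilon$, the policy must follow every oscillation. This costs norm $h^{-m}\asymp\varepsilon^{-1}$.
- If the advantage crosses zero once with unit slope, the policy must switch within width $w\asymp\sqrt\varepsilon$. This costs norm $w^{1/2-m}\asymp\varepsilon^{-\alpha_0}$.

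The upper bound shows that no combination of scales, tangencies or singular switching surfaces is worse than these two.

**Corollary 7.** For small $\varepsilon$, the following hold.

- **NTK:** Let $\mathcal A$ be finite and $K=e^{-|s-s'|}\delta_{a=a'}$. This is the Laplace kernel, through which Zou et al. (2025) analyze the NTK. Then $\sup_MB_M(\varepsilon)\asymp\varepsilon^{-\max\{1,d/4\}}$.

- **Gaussian:** Let $\mathcal A=[0,1]^{d_a}$. The RKHS of $e^{-|\omega-\omega'|^2}$ contains no policy. After adding the kernel $(1+\langle\omega,\omega'\rangle)^3$, the MDPs $M[g_z]$ satisfy Assumption 1, and
$$\sup_zB_{M[g_z]}(\varepsilon)\ge\exp\big(c\,\varepsilon^{-1/2}\log(1/\varepsilon)\big).$$

## 5 Policy Optimization

We now turn to algorithms. This section concerns the Sobolev case with two actions.

Fix a smooth function $b:[0,1]\to[0,1]$ that equals $1$ on $[0,\frac38]$ and $0$ on $[\frac12,1]$. For a small constant $\theta>0$ and $0<\tau\le\theta/8$, let

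$$g^\tau(s)=\theta\,(s_1-\tfrac14)\,b(s_1)+\tau\,(1-b(s_1)).\tag{5}$$

We choose $\theta$ so that $|g^\tau|\le1$ and Assumption 1 holds. This advantage has one steep crossing and one plateau of height $\tau$. The optimal policy is $p^*=\mathbf 1\{s_1>\frac14\}$.

### 5.1 Natural Policy Gradient and Its Sampling Rule

NPG starts from the uniform policy and sets $\pi^k\propto\pi^{k-1}\exp\{\Delta_kf^{(k)}\}$, where $f^{(k)}$ estimates $Q^{\pi^{k-1}}$.

**Proposition 8.**

(a) Let the critic be exact and the step sizes be arbitrary positive numbers. For small $\varepsilon$, every $\varepsilon$-optimal iterate on $M[g^{8\varepsilon}]$ has $\|\pi^k\|_{\mathcal H}\ge c\,\varepsilon^{-2\alpha_0}$.

(b) Let $\Delta_k=k^{-1/2}$ and $\|f^{(k)}-Q^{\pi^{k-1}}\|_{L_\infty}\le Ck^{-1/2}$ for all $k$. On every $M[g^\tau]$, we have $\|\pi^k\|_{\mathcal H}\ge c\,(k/\log^2k)^{\alpha_0}$ for large $k$.

Part (b) uses the step size and the target critic accuracy of Zou et al. (2025). Table 1 shows how far their rule can be improved.

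**Table 1:** The batch size prescribed by (1).

| Treatment of the norm factor | $n^{(k)}$ |
|---|---|
| NPG iterates (Proposition 8) | at least $k^{(m+1/2)\varrho}$, up to logarithms |
| Least-norm $k^{-1/2}$-optimal policy, worst MDP (Theorem 6) | of exact order $k^{(1+\alpha)\varrho}$ |
| Factor removed (Lemma 4) | $k^{\varrho}$ |

The second row is the limit of what a better actor can achieve within (1). The third row records that the norm enters their argument only through the estimate $\|Q^\pi\|_{\mathcal H}\le C\|\pi\|_{\mathcal H}$, which Lemma 4 replaces. For the critic, then, the factor is a polynomial loss in the analysis. We next show that it has a real cost when the norm controls the actor.

### 5.2 Policy Search in an RKHS Ball

Consider MDPs with $P\equiv1$ and $|r|\le1$ that satisfy Assumption 1. We observe $n$ independent triples $(s_i,a_i,Y_i)$. The state and action are uniform, and $Y_i\in\{-1,1\}$ has conditional mean $r(s_i,a_i)$. Policy search with radius $B$ returns

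$$\hat\pi_B\in\operatorname*{arg\,max}_{\pi\text{ a policy},\ \|\pi\|_{\mathcal H}\le B}\ \frac2n\sum_{i=1}^n\pi(a_i|s_i)\,Y_i.\tag{6}$$

The minimax gap in this problem has order $n^{-1/(2+2\beta)}=n^{-m/(2m+d)}$. It is attained by acting greedily on a regression estimate of $r$. The matching lower bound is that for classification with a Sobolev regression function (Yang, 1999), applied to the labels $(2a_i-1)Y_i$.

**Theorem 9.** Let $\beta=d/(2m)$ and let $n$ be large.

(a) With $B=n^{\alpha/(2+2\alpha\beta)}$, every such MDP satisfies
$$\mathbb E\operatorname{gap}(\hat\pi_B)\le Cn^{-1/(2+2\alpha\beta)}.$$

(b) Let $\tau=n^{-1/(2+2\alpha_0\beta)}$. On $M[g^\tau]$, with probability tending to one,
$$\operatorname{gap}(\hat\pi_B)\ge c\,n^{-1/(2+2\alpha_0\beta)}$$
holds simultaneously for all $B\le c\,n^{m/d}$ and all maximizers in (6).

For $m\le5/2$, part (a) is the minimax rate. For $m>5/2$, the two parts match and are polynomially slower than the minimax rate. Because (b) is simultaneous in $B$, it also covers radii chosen by cross-validation or by an oracle. The limit $n^{m/d}$ is the interpolation scale, at which the ball can fit a constant fraction of the observations one by one.

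For the Laplace kernel, policy search is thus minimax optimal exactly when $d\le4$. Moreover, each derivative of $g^\tau$ is bounded independently of $n$, and $2\alpha_0\beta>(d-1)/2$ for every $m>d/2$. So, within this range of radii, no choice of Sobolev kernel beats $n^{-2/(d+3)}$, even on infinitely smooth rewards.

## 6 Conclusions

We determined the RKHS norm that a near-optimal policy needs in Sobolev models, and proved a sharp trade-off between this norm and the entropy of an arbitrary kernel. As a complexity measure for policy search, the norm gives the correct statistical rate up to smoothness $5/2$ and a suboptimal rate beyond it.

These results concern the norm of the action probabilities. With finitely many actions, an $\varepsilon$-optimal softmax policy needs logits of norm only $\mathcal O(1/\varepsilon)$. Theorem 9(b) does not cover radii beyond the interpolation scale, or procedures that round $\hat\pi_B$ to a deterministic policy.

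## A Proof of Lemma 4

We have $Q^\pi=r+\gamma\int P(s'|\cdot,\cdot)V^\pi(s')\,ds'$ and $|V^\pi|\le R\sqrt{\bar K}/(1-\gamma)$. The triangle inequality in $\mathcal H$ gives the first bound.

Let $u(s)=V^*(s)-\int Q^*(s,a)\pi(a|s)\,da\ge0$. Iterating the Bellman equation gives
$$\operatorname{gap}(\pi)=\sum_{t\ge0}\gamma^t\,\mathbb E\,u(s_t),$$
where $s_0\sim\nu^*$ and the chain follows $\pi$. Every $s_t$ has density at most $\sup P\le R\sqrt{\bar K}$; for $t=0$ this uses stationarity. This proves the second bound.

If $P\equiv1$, then every $s_t$ is uniform and $Q^*-r$ is constant. This gives the identity. ∎

## B Proof of Theorem 5

Let $D_z=\{g_z>0\}$, a ball of radius $1/4$ contained in $\mathcal S$. The classical asymptotics of Bessel functions give

$$|\widehat{\mathbf 1_{D_z}}(\xi)|\le C(1+|\xi|)^{-(d+1)/2},\qquad \int_{|\xi|>F}|\widehat{\mathbf 1_{D_z}}|^2\,d\xi\ge \frac cF\quad(F\ge1).\tag{7}$$

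**Lemma 10.** Let $N\ge1$. For every subspace $E\subset L_2(\mathcal S)$ of dimension at most $N$, some $z$ satisfies $\operatorname{dist}(\mathbf 1_{D_z},E)\ge c_0N^{-1/(2d)}$.

*Proof.* Extend functions by zero to $\mathbb R^d$. Let $\Gamma$ be the projection onto the frequencies $|\xi|>F$, and let $u_z=\Gamma\mathbf 1_{D_z}$.

For a unit vector $e$, the map $z\mapsto\langle u_z,e\rangle$ is a convolution. Plancherel's theorem and (7) give $\int|\langle u_z,e\rangle|^2dz\le CF^{-d-1}$.

Sum this over an orthonormal basis of $\Gamma E$. The average of $\operatorname{dist}(u_z,\Gamma E)^2$ over $z\in[\frac13,\frac23]^d$ is then at least $c/F-CNF^{-d-1}$. Take $F$ to be a large multiple of $N^{1/d}$, and use that $\Gamma$ is a contraction. ∎

*Proof of Theorem 5.* Define $T:\mathcal H\to L_2(\mathcal S)$ by $Tf(s)=\int\iota(a)f(s,a)\,da$. Then $\|Tf\|_\infty\le\|f\|_\infty\le\sqrt{\bar K}\|f\|_{\mathcal H}$. Hence $T$ is Hilbert–Schmidt, and its singular values $\sigma_1\ge\sigma_2\ge\cdots$ satisfy $\sum_j\sigma_j^2\le\bar K$.

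Let $\pi_z$ be the given policy and $p_z=T\pi_z$. We have $|g_z(s)|\ge\frac14\operatorname{dist}(s,\partial D_z)$. Split $\mathcal S$ at distance $\sqrt\varepsilon$ from $\partial D_z$ and use (2). This gives
$$\|p_z-\mathbf 1_{D_z}\|_2^2\le\|p_z-\mathbf 1_{D_z}\|_1\le C_0^2\sqrt\varepsilon .$$

Each $p_z$ lies within $B\sigma_{N+1}$ of the span of the first $N$ left singular functions of $T$. Lemma 10 therefore yields
$$c_0N^{-1/(2d)}\le C_0\varepsilon^{1/4}+B\sigma_{N+1}.$$
Taking $N=\lfloor c_1\varepsilon^{-d/2}\rfloor$ with $c_1$ small, we obtain

$$B\,\sigma_{N+1}\ge\varepsilon^{1/4}.\tag{8}$$

Since $\sigma_{N+1}^2\le\bar K/(N+1)$, the first inequality of (3) follows.

By (8), the image under $T$ of the unit ball contains an $(N+1)$-dimensional Euclidean ball of radius $\varepsilon^{1/4}/B$. Covering it at half this radius takes at least $2^{N+1}$ points. An $L_\infty$ cover of the unit ball maps under $T$ to an $L_2$ cover, so the second inequality of (3) follows.

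For (4), put $\delta=\varepsilon^{1/4}/(2B)$. This is at most $1/2$ for small $\varepsilon$, by (3). If $\delta\le\varepsilon^{d/(4\beta)}$, then (4) holds. Otherwise $|\log\delta|\le C|\log\varepsilon|$, and Assumption 3 with (3) gives $\delta^{-2\beta}\ge c\,\varepsilon^{-d/2}|\log\varepsilon|^{-2\kappa}$. This is again (4).

For sharpness, mollify $\mathbf 1_{D_z}$ at width $w$ with a smooth, compactly supported probability density. The loss (2) is $\mathcal O(w^2)$. By (7), the $H^m$ norm is $\mathcal O(w^{1/2-m})$. Take $w\asymp\sqrt\varepsilon$ and note that $(2m-1)/4=(d-\beta)/(4\beta)$. ∎

## C Proof of Theorem 6

### C.1 The lower bound

Let $p^*=\mathbf 1\{s_1>\frac14\}$, and define the loss near the crossing by
$$\ell_0(p)=\int_{|s_1-1/4|\le1/8}|s_1-\tfrac14|\,|p-p^*|\,ds.$$

**Lemma 11.** If $\ell_0(p)\le\varepsilon$ and $\varepsilon$ is small, then $\|p\|_{H^m}\ge c\,\varepsilon^{-\alpha_0}$.

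*Proof.* Fix an integer $q>m$. Take $\varphi\in C_c^\infty(-1,1)$ equal to $-u^{q-1}/(q-1)!$ near $u=0$. Then $\psi=\varphi^{(q)}$ vanishes near $0$, satisfies $\int_0^1\psi=1$, and has $|\hat\psi(\xi)|\le C|\xi|^q$.

For $w\le1/8$, let
$$\Psi(s)=w^{-1}\psi\big((s_1-\tfrac14)/w\big)\,\eta(s_2,\dots,s_d),$$
where $\eta$ is a smooth density supported in the open unit cube, and $\eta=1$ if $d=1$. Then
$$\int\Psi p^*=1,\qquad |\Psi|\le Cw^{-2}|s_1-\tfrac14|,$$
$$\|\Psi\|_{H^{-m}}^2\le C\int|\xi|^{-2m}|\hat\psi(w\xi)|^2d\xi=Cw^{2m-1}.$$
Writing $p^*=(p^*-p)+p$, we get
$$1\le C\varepsilon w^{-2}+Cw^{m-1/2}\|p\|_{H^m}.$$
Take $w$ to be a large multiple of $\sqrt\varepsilon$. ∎

Applied to $M[g]$ with $g=\theta(s_1-\frac14)$, Lemma 11 gives $B_M(\varepsilon)\ge c\varepsilon^{-\alpha_0}$.

For the other exponent, fix a nonzero $\eta\ge0$ in $C_c^\infty((0,1)^d)$ and let $g=\theta h^m\eta(s)\sin(s_1/h)$. For small $h$,
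$$\|g\|_{H^m}\le C\theta,\qquad \|g\|_{H^{-m}}\le C\theta h^{2m},\qquad \int g_+\ge c\,\theta h^m.$$
For small fixed $\theta$, Assumption 1 holds, and
$$\ell_g(p)=\int g_+-\int gp\ge c\,h^m-Ch^{2m}\|p\|_{H^m}.$$
Taking $h^m$ to be a large multiple of $\varepsilon$ gives $B_M(\varepsilon)\ge c/\varepsilon$.

### C.2 Counting steep crossings

We work on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and regard functions as periodic on $\mathbb R^d$. Let $|g|_{m,I}$ be the Sobolev–Slobodeckij seminorm of order $m$ on a cube $I$. Its square is an integral over $I$ or over $I\times I$. Hence $\sum_I|g|_{m,I}^2\le C\|g\|_{H^m(\mathbb T^d)}^2$ for cubes of bounded overlap in a bounded region.

We use the Bramble–Hilbert lemma for real orders (Dupont and Scott, 1980), combined with the Sobolev embedding. If $m\ge1$, $m>d/2$ and $I$ has side $h$, then some polynomial $\tilde g$ of degree less than $m$ satisfies

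$$\|g-\tilde g\|_{L_\infty(I)}+h\Big(\frac1{|I|}\int_I|\nabla(g-\tilde g)|^2\Big)^{1/2}\le Ch^{m-d/2}|g|_{m,I}.\tag{9}$$

The threshold $5/2$ enters through the following one-dimensional estimate.

**Lemma 12.** Let $g$ be a trigonometric polynomial on $\mathbb T$. For $k\in\mathbb Z$, let $n_k$ be the number of components of $\{|g'|>2^{k-1}\}$ that contain a point with $|g'|\ge2^k$. Then, for each $\vartheta\in[\frac23,1]$,
$$\sum_kn_k2^{k\vartheta}\le C\|g\|_{H^{5/2}(\mathbb T)}^{\vartheta}.$$

*Proof.* Since $g'$ has a zero, the components are open arcs. Call those counted by $n_k$ the arcs of level $k$. Each lies in exactly one arc of every lower level.

Call an arc a *leaf* if it contains no arc of a higher level. Leaves are pairwise disjoint. Every arc contains a leaf, because $g'$ is bounded. Summing a geometric series over the arcs that contain a given leaf, we get
$$\sum_kn_k2^{2k/3}\le C\sum_{\text{leaves }J}2^{2k(J)/3},$$
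where $k(J)$ is the level of $J$.

On an arc $J$ of level $k$, the function $g'$ has constant sign. Its absolute value is $2^{k-1}$ at both endpoints and reaches $2^k$ inside. So $g'$ is at uniform distance at least $2^{k-2}$ from every affine function on $J$.

Apply (9) to $g'$, in dimension one and with order $3/2$. This gives $2^k\le C|J|\,|g'|_{3/2,J}$. By Hölder's inequality,
$$\sum_{\text{leaves}}2^{2k(J)/3}\le C\Big(\sum_{\text{leaves}}|J|\Big)^{2/3}\Big(\sum_{\text{leaves}}|g'|_{3/2,J}^2\Big)^{1/3}\le C\|g\|_{H^{5/2}}^{2/3}.$$

This proves the case $\vartheta=2/3$. The other cases follow because $n_k=0$ unless $2^k\le\|g'\|_\infty\le C\|g\|_{H^{5/2}}$. ∎

Fix $\lambda\in(0,1]$. For $j\ge0$, set
$$h_j=2^{-j},\qquad\delta_j=\lambda h_j^{-2m}.$$
A *$j$-cube* is a closed cube of side $8h_j$ concentric with a dyadic subcube of $[0,1]^d$ of side $h_j$. It is a *crossing cube* of $g$ if $g\le0$ at one of its points and $g>\delta_j$ at another. Let $N_j(g)$ be the number of crossing $j$-cubes.

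**Lemma 13.** Let $m\ge5/2$ and $m>d/2$. Every trigonometric polynomial $g$ with $\|g\|_{H^m(\mathbb T^d)}\le2$ satisfies
$$\sum_{j\ge0}\delta_jh_j^dN_j(g)\le C\lambda^{2/(2m+1)}.$$

*Proof.* Let $\zeta\in(0,\frac14)$ be a constant fixed below. Call a crossing $j$-cube *rough* if the right side of (9) exceeds $\zeta\delta_j$, and *regular* otherwise.

**Step 1: rough cubes.** By bounded overlap, there are at most $C\min\{h_j^{-d},\,h_j^{2m-d}\delta_j^{-2}\}$ rough $j$-cubes. Their total contribution is at most
$$C\sum_j\min\{\lambda h_j^{-2m},\ \lambda^{-1}h_j^{4m}\}\le C\lambda^{1/3}\le C\lambda^{2/(2m+1)}.$$
The last inequality uses $m\ge5/2$.

**Step 2: regular cubes contain many steep points.** Let $I$ be a regular $j$-cube. Let $\Lambda=\|g\|_{L_\infty(I)}>\delta_j$, and let $\tilde g$ be the polynomial in (9).

Since $g$ vanishes somewhere in $I$, its oscillation on $I$ is at least $\Lambda$. The oscillation of $\tilde g$ is then at least $\Lambda/2$. So some coordinate $i$ has $\|\partial_i\tilde g\|_{L_\infty(I)}\ge\Lambda/(16dh_j)$.

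By Markov's inequality for polynomials, $|\partial_i\tilde g|\ge\Lambda/(32dh_j)$ on a fraction at least $c_1=c_1(m,d)$ of $I$. By (9) and Chebyshev's inequality, $|\nabla(g-\tilde g)|>\Lambda/(64dh_j)$ on a fraction at most $(8d\zeta)^2$ of $I$. Choose $\zeta$ so that this is at most $c_1/2$.

A fraction at least $c_1/2$ of $I$ then lies in the set
$$G_{i,j}=\big\{s:\ 64d\,h_j|\partial_ig(s)|\ge\max\{|g(s)|,\delta_j\}\big\}.$$
By bounded overlap, the regular cubes contribute at most $C\sum_i\sum_j\delta_j|G_{i,j}|$.

**Step 3: restriction to lines.** Fix $i$ and a circle $\mathcal L\subset\mathbb T^d$ in direction $i$. Define $n_k$ as in Lemma 12 for $g|_{\mathcal L}$.

Consider the points of $G_{i,j}\cap\mathcal L$ with $2^k\le|\partial_ig|<2^{k+1}$. They lie in the $n_k$ arcs of level $k$, and they satisfy $|g|\le Ch_j2^k$. On each such arc, $g$ is monotone with absolute slope above $2^{k-1}$. So these points have total length at most $Cn_kh_j$.

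Such points exist only if $\delta_j\le Ch_j2^k$, that is, only if $h_j\ge c(\lambda2^{-k})^{1/(2m+1)}$. Summing the geometric series $\delta_jh_j=\lambda h_j^{1-2m}$ over these $j$ gives
$$\sum_j\delta_j|G_{i,j}\cap\mathcal L|\le C\lambda^{2/(2m+1)}\sum_kn_k2^{k\vartheta},\qquad\vartheta=\frac{2m-1}{2m+1}.$$

The condition $m\ge5/2$ is exactly $\vartheta\ge2/3$. Lemma 12 therefore bounds the last sum by $C\|g|_{\mathcal L}\|_{H^{5/2}}^\vartheta$.

By Parseval's identity, the average of $\|g|_{\mathcal L}\|_{H^{5/2}}^2$ over the parallel circles is at most $\|g\|_{H^{5/2}(\mathbb T^d)}^2\le4$. Fubini's theorem and Jensen's inequality finish the proof. ∎

### C.3 Construction of the policy

**Lemma 14.** Let $m\ge5/2$ and $m>d/2$. Suppose that $Q_a=Q(\cdot,a)$ satisfies $\|Q_a\|_{H^m(\mathbb T^d)}\le1$ for every $a$. For each $\lambda\in(0,1]$, some smooth policy on $\mathbb T^d$ satisfies
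$$L_Q(\pi)+\lambda\|\pi\|_{H^m}^2\le C\lambda^{2/(2m+1)}.$$

*Proof.* For all $Q$, $\tilde Q$ and $\pi$,

$$|L_Q(\pi)-L_{\tilde Q}(\pi)|\le2\sum_a\|Q_a-\tilde Q_a\|_1.\tag{10}$$

By Fourier truncation, we may therefore assume that each $Q_a$ is a trigonometric polynomial. Distances below are in the maximum norm.

Let $a^*(s)$ be the smallest maximizer of $Q_a(s)$, and let $\pi^\circ$ be the corresponding deterministic policy. Fix a smooth probability density $\phi$ supported in $(-1,1)^d$. Put $\phi_j=h_j^{-d}\phi(\cdot/h_j)$ and $\pi_j=\phi_j*\pi^\circ$. Each $\pi_j$ is a policy whose derivatives of order $q$ are $\mathcal O(h_j^{-q})$.

Mark the states at which the bandwidth $h_j$ may be too large:
$$E_j=\big\{s:\ Q_{a^*(s)}(s)-Q_{a^*(s')}(s)>\delta_j\text{ for some }s'\text{ with }|s-s'|\le h_j\big\}.$$
These sets decrease with $j$ and are eventually empty. At a state outside $E_j$, the policy $\pi_j$ loses at most $\delta_j$.

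Let $U_j=\{s:\operatorname{dist}(s,E_j)\le2h_j\}$. Define the cutoffs
$$\chi_0=1,\qquad\chi_{j+1}=\phi_{j+1}*\mathbf 1\{\operatorname{dist}(\cdot,E_j)\le\tfrac32h_j\}.$$
Then $\chi_{j+1}=1$ within distance $h_j$ of $E_j$, and $\chi_{j+1}=0$ outside $U_j$. Since $U_{j+1}$ lies within distance $h_j$ of $E_j$, we have $\chi_0\ge\chi_1\ge\cdots$. Hence the finite sum

$$\pi=\sum_{j\ge0}(\chi_j-\chi_{j+1})\,\pi_j=\pi_0+\sum_{j\ge0}\chi_{j+1}(\pi_{j+1}-\pi_j)\tag{11}$$

is a convex combination of policies at each state. It is therefore a policy. We bound both its loss and its norm in terms of
$$\Phi=\sum_j\delta_j|U_j|.$$

**Loss.** The weight $\chi_j-\chi_{j+1}$ vanishes on $E_j$. For $j\ge1$, it also vanishes outside $U_{j-1}$. The first form of (11) gives
$$L_Q(\pi)\le\delta_0+\sum_{j\ge1}\delta_j|U_{j-1}|=\lambda+4^m\Phi.$$

**Norm.** Let $u_j=\chi_{j+1}(\pi_{j+1}-\pi_j)$. It is supported in $U_j$, and its derivatives of order $q$ are $\mathcal O(h_j^{-q})$. So $\|u_j\|_{H^t}\le C_t2^{jt}|U_j|^{1/2}$ for integers $t\ge0$, and by interpolation for all real $t\ge0$.

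Put $v_j=2^{jm}|U_j|^{1/2}$. For $i\le j$,
$$|\langle u_i,u_j\rangle_{H^m}|\le\|u_i\|_{H^{m+1}}\|u_j\|_{H^{m-1}}\le C2^{-(j-i)}v_iv_j.$$
The second form of (11) now gives
$$\lambda\|\pi\|_{H^m}^2\le C\lambda\Big(1+\sum_jv_j^2\Big)=C(\lambda+\Phi).$$

**Bound on $\Phi$.** Suppose that a dyadic cube of side $h_j$ meets $U_j$. Its concentric $j$-cube then contains a pair $s,s'$ as in the definition of $E_j$. The function $g=Q_{a^*(s)}-Q_{a^*(s')}$ has $g(s)>\delta_j$ and $g(s')\le0$, so this is a crossing cube of $g$. Hence
$$|U_j|\le h_j^d\sum_{a,a'}N_j(Q_a-Q_{a'}).$$
Lemma 13 gives $\Phi\le C\lambda^{2/(2m+1)}$. ∎

### C.4 The upper bound

By Lemma 4, $\|Q^*\|_{\mathcal H}\le C$, and it suffices to make $L_{Q^*}(\pi)$ small. Extend each $Q^*(\cdot,a)$ to an $H^m$ function supported in $(-1,2)^d$. Periodize it with period $4$ and rescale.

These operations, and restricting a policy back to $\mathcal S$, increase norms and losses by at most constant factors. So it suffices to treat $\|Q_a\|_{H^m(\mathbb T^d)}\le1$, and to find a policy with $L_Q(\pi)\le C\varepsilon$ and $\|\pi\|_{H^m}\le C\varepsilon^{-\alpha}$.

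**Case I: $m\ge5/2$.** Apply Lemma 14 with $\lambda=\varepsilon^{(2m+1)/2}$. Then $L_Q(\pi)\le C\varepsilon$ and $\|\pi\|_{H^m}^2\le C\varepsilon/\lambda=C\varepsilon^{-2\alpha_0}$.

**Case II: $m<5/2$.** Here $5/2>d/2$, so Case I is available at smoothness $5/2$. Let $\tilde Q$ be the Fourier truncation of $Q$ at frequency $F=\varepsilon^{-1/m}$. Then
$$\|Q_a-\tilde Q_a\|_2\le C\varepsilon,\qquad\|\tilde Q_a\|_{H^{5/2}}\le W:=CF^{5/2-m}.$$

Apply Case I to $\tilde Q/W$ with accuracy $\varepsilon/W$. We obtain a policy with $L_{\tilde Q}(\pi)\le C\varepsilon$ and $\|\pi\|_{H^{5/2}}\le CW/\varepsilon=CF^{5/2}$.

By (10), $L_Q(\pi)\le C\varepsilon$. By interpolation,
$$\|\pi\|_{H^m}\le\|\pi\|_{L_2}^{1-2m/5}\|\pi\|_{H^{5/2}}^{2m/5}\le CF^m=C/\varepsilon .$$
This completes the proof of Theorem 6. ∎

## D Proof of Corollary 7

**NTK:** The Fourier transform of $e^{-|s|}$ is proportional to $(1+|\xi|^2)^{-(d+1)/2}$. Its RKHS is therefore $H^{(d+1)/2}$, and Theorem 6 applies with $\alpha_0=d/4$.

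**Gaussian:** Let $\mathcal G$ be the Gaussian RKHS on $\mathcal S$. The Gaussian kernel on $\mathcal S\times\mathcal A$ is a product kernel. So both $T$ and $f\mapsto\int f(\cdot,a)\,da$ are contractions from its RKHS into $\mathcal G$. A policy in that RKHS would give $1\in\mathcal G$, but $\mathcal G$ contains no nonzero constant (Steinwart et al., 2006).

Now expand
$$e^{-|s-s'|^2}=e^{-|s|^2-|s'|^2}\sum_j\frac{(2\langle s,s'\rangle)^j}{j!}$$
and keep the terms with $j<q$. This shows that the unit ball of $\mathcal G$ lies within uniform distance $((2d)^q/q!)^{1/2}$ of a space of dimension at most $q^d$.

The polynomial kernel adds the polynomials of degree at most three. These form a space of fixed dimension $N_0$, which contains $1$ and every $a_1g_z(s)$. Hence
$$\sigma_{q^d+N_0+1}\le\big((2d)^q/q!\big)^{1/2}.$$
Apply (8) with $q=\lfloor(N-N_0)^{1/d}\rfloor\asymp\varepsilon^{-1/2}$. ∎

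## E Proof of Proposition 8

On $M[g^\tau]$, every policy has $Q^\pi(s,1)-Q^\pi(s,0)=g^\tau(s)$. The $k$th iterate is therefore
$$p=\big(1+e^{-tg^\tau-e_k}\big)^{-1},\qquad t=\sum_{j\le k}\Delta_j,$$
where $e_k$ is the accumulated critic error. With $E=\|e_k\|_\infty$,

$$\ell_0(p)\le2\int_0^\infty u\min\{1,e^{E-t\theta u}\}\,du\le C(1+E)^2t^{-2}.\tag{12}$$

(a) Here $E=0$ and $\tau=8\varepsilon$. If $t\tau\le1$, the plateau alone contributes at least $\tau/(2+2e)>\varepsilon$ to (2). So an $\varepsilon$-optimal iterate has $t>1/(8\varepsilon)$. Then (12) gives $\ell_0(p)\le C\varepsilon^2$, and Lemma 11 applies.

(b) Here $t\ge\sqrt k$ and $E\le C\log k$. Then (12) gives $\ell_0(p)\le Ck^{-1}\log^2k$, and Lemma 11 applies. ∎

## F Proof of Theorem 9

Let $g=r(\cdot,1)-r(\cdot,0)$ and $p^*=\mathbf 1\{g>0\}$. Identify a policy with $p=\pi(1|\cdot)$, and let $\Pi_B$ be the feasible set in (6). Identity (2) holds for this $g$.

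The variables $Z_i=2(2a_i-1)Y_i$ satisfy $|Z_i|=2$ and $\mathbb E[Z_i|s_i]=g(s_i)$. Define
$$\mathbb X_n(f)=\frac1n\sum_iZ_if(s_i)-\int gf .$$
Up to a term that does not depend on $p$, the objective in (6) is
$$\mathcal J(p)=\mathbb X_n(p-p^*)-\ell_g(p).$$

We use Lemma 3.4.2 of van der Vaart and Wellner (1996). It concerns a uniformly bounded class whose members have $L_2$ norm at most $\rho$. If $J=\int_0^\rho\sqrt{1+\log N_{[\,]}(u)}\,du$ is its bracketing integral, then the expected supremum of the absolute centered empirical mean is at most $C(J/\sqrt n+J^2/(n\rho^2))$.

The Sobolev entropy bound gives $J\le CB^\beta\rho^{1-\beta}$ for $B\ge1$ and $\rho\le1$. Put
$$G(B)=B^\beta/\sqrt n,\qquad S(B,\rho)=\sup\{|\mathbb X_n(p-p^*)|:p\in\Pi_B,\ \|p-p^*\|_2\le\rho\}.$$
We obtain

$$\mathbb E\,S(B,\rho)\le C\,G(B)\big(\rho^{1-\beta}+G(B)\rho^{-2\beta}\big).\tag{13}$$

### F.1 Proof of part (a)

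By Theorem 6, some $p_B\in\Pi_B$ has $\ell_g(p_B)\le CB^{-1/\alpha}$. A maximizer $\hat p$ satisfies $\mathcal J(\hat p)\ge\mathcal J(p_B)$, so
$$\ell_g(\hat p)\le CB^{-1/\alpha}+2S(B,1).$$
For the stated radius, $B^{-1/\alpha}=G(B)=n^{-1/(2+2\alpha\beta)}$. Now apply (13). ∎

### F.2 Proof of part (b)

Here $g=g^\tau$. Put $B_n=\tau^{-\alpha_0}$, so that $G(B_n)=\tau$. Let $C_2\ge1$ be a constant fixed below.

**Small radii.** Let $B\le C_2B_n$. Since $\ell_g\ge\theta\ell_0$, Lemma 11 shows that every $p\in\Pi_B$ has $\ell_g(p)\ge c\tau$.

**A competitor for large radii.** Fix $\bar B=2^iC_2B_n\le c_3n^{m/d}$, where $i\ge0$ is an integer and $c_3$ is fixed below. We treat all $B\in[\bar B,2\bar B]$ together.

Let $p_0$ be the step $p^*$ mollified in $s_1$ at width $w\asymp\bar B^{-1/(2\alpha_0)}$. Its norm is $\mathcal O(w^{1/2-m})$, so we can arrange $\|p_0\|_{H^m}\le\bar B/6$. For large $n$,
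$$\ell_g(p_0)\le Cw^2\le C\tau,\qquad\|p_0-p^*\|_2^2\le2w,\qquad p_0=1\text{ on }\{s_1\ge\tfrac12\}.$$

Place $N\asymp h^{-d}$ disjointly supported bumps $\psi_l$ inside $\{s_1>\frac12\}$. Each is a translate of one smooth $[0,1]$-valued bump scaled to width $h$. Every subsum has $H^m$ norm at most $Ch^{-m}$, by interpolation between integer orders. Choose $h\asymp\bar B^{-1/m}$ so that this is at most $\bar B/6$.

Define
$$p'=p_0-\sum_{l:\ \mathbb X_n(\psi_l)<0}\psi_l,\qquad W=\sum_l\max\{-\mathbb X_n(\psi_l),0\}.$$
Then $0\le p'\le1$ and $\|p'\|_{H^m}\le\bar B/3$, so $p'\in\Pi_{\bar B}$ for large $n$. Moreover,
$$\mathbb X_n(p'-p_0)=W,\qquad \ell_g(p')\le\ell_g(p_0)+\tau\le C\tau,$$
with $C$ independent of $C_2$.

For small $c_3$ we have $nh^d\ge1$. The centered variable $X=\mathbb X_n(\psi_l)$ then satisfies $\mathbb EX^2\ge ch^d/n$ and $\mathbb EX^4\le C(h^d/n)^2$. By Hölder's inequality,
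$$\mathbb E\max\{-X,0\}=\tfrac12\mathbb E|X|\ge c\sqrt{h^d/n}.$$
Summing over the bumps gives $\mathbb EW\ge8c_2G(\bar B)$, where $c_2>0$ does not depend on $C_2$ or $c_3$.

**Concentration.** Choose first $\rho$ and then $c_3$ small. Since $G(\bar B)\le c_3^\beta$, inequality (13) gives $\mathbb E\,S(2\bar B,\rho)\le c_2G(\bar B)$.

Changing one observation changes each of $W$ and $S(2\bar B,\rho)$ by at most $4/n$. By McDiarmid's inequality, with probability at least $1-2\exp(-c_2^2\bar B^{2\beta}/8)$,

$$W\ge7c_2G(\bar B),\qquad S(2\bar B,\rho)\le2c_2G(\bar B).\tag{14}$$

Since $B_n\to\infty$, the failure probabilities sum over $i$ to $o(1)$.

**Comparison.** Suppose that (14) holds and that $n$ is large enough for $\|p_0-p^*\|_2\le\rho$. We have $G(\bar B)\ge C_2^\beta\tau$. So, for $C_2$ large,
$$\mathcal J(p')\ge W-S(2\bar B,\rho)-C\tau\ge4c_2G(\bar B).$$
On the other hand, every $p\in\Pi_{2\bar B}$ with $\|p-p^*\|_2\le\rho$ has $\mathcal J(p)\le2c_2G(\bar B)$.

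Thus, for every $B\in[\bar B,2\bar B]$, every maximizer $\hat p$ satisfies
$$\|\hat p-p^*\|_1\ge\|\hat p-p^*\|_2^2>\rho^2.$$
By (5), $|g^\tau|\ge\tau$ outside a set of measure $2\tau/\theta$. Therefore
$$\ell_g(\hat p)\ge\tau\,(\rho^2-2\tau/\theta)\ge\rho^2\tau/2$$
for large $n$. Together with the bound for small radii and (2), this proves part (b). ∎
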